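# How Many Sensitive Features at a Time? A Sharp Threshold for Intersectional Fairness of Attribute-Blind Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

With $K$ sensitive features, a Bayes-optimal fair classifier can be constrained on one feature at a time or on all $K$ jointly. We ask how many features at a time are needed before an attribute-blind classifier is approximately fair on *every* intersectional group. We answer this for independent features that reach the classifier through separate noisy proxies. When the proxies have full-rank confusion matrices, there is a sharp threshold $T$, the sum over features of an explicit *clipped Hellinger index*. Exact parity on intersections of slightly more than $T$ features controls both the mean difference and the mean ratio of all groups. With slightly fewer, the unique Bayes-optimal fair classifier can almost entirely exclude a group. For balanced binary features whose proxies err with probability $p$, the threshold is $(1-2\sqrt{p(1-p)})K$. For general proxies the two measures separate: mean difference is governed by how informative the proxies typically are, and mean ratio, for binary features, by their most revealing values. The results cover Demographic Parity, Equal Opportunity, Predictive Equality and Accuracy Parity.

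## 1 Introduction

A classifier can treat the sexes equally, treat the races equally, and still disadvantage one combination of sex and race (Kearns et al., 2018). *Intersectional* fairness prevents this by constraining every combination of the $K$ sensitive features, at the price of exponentially many constraints. *Independent* fairness constrains each feature separately and gives no such protection.

Y. Yang, Huang and Chang (2025) derive the Bayes-optimal classifier under both requirements. They compare each group with the population by a mean difference (MD) or a mean ratio (MR). In the attribute-blind setting, a group enters their solution only through its normalized membership probability $\gamma$, which is a blurred version of the group's indicator.

This blurring raises a question. A blind classifier cannot aim precisely at a fine intersection, so parity on all intersections of some order $d<K$ might leave it no room to mistreat any group. *What is the smallest such $d$, and can it be read off from $\gamma$?* We are not aware of earlier work on this question. Table 1 lists the closest results, and Appendix A discusses them.

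| Reference | Assumption | What is shown |
|---|---|---|
| Kearns et al. (2018); F. Yang et al. (2020) | None | Order 1 does not protect intersections |
| Molina and Loiseau (2022) | Features independent, also given the prediction | Order 1 controls every group |
| Molina and Loiseau (2022) | None | Bounds for most groups, with a classifier-dependent error |
| Y. Yang et al. (2025) | None | Bayes-optimal classifiers at orders 1 and $K$ |
| This paper | Proxy model for the data; any classifier | The order at which each group becomes protected |

*Table 1: Low-order versus intersectional fairness.*

The paper makes three contributions.

- For full-rank proxies we find the threshold order of each group in closed form. The bounds are non-asymptotic and allow every feature its own alphabet, prevalence and noise.
- We show that MD and MR have the same threshold, and that Bayes-optimal classifiers attain it under all four fairness notions. The MR bound rests on a unimodality inequality for the coefficients of real-rooted polynomials.
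- For arbitrary proxies we determine the MD threshold within a factor of 8, and exactly when the features are identically distributed. For binary features we also determine the MR threshold, which can be much larger.

These are population-level statements. The guarantees need low-order parity to be exact or exponentially accurate, and Appendix B shows that this is unavoidable.

## 2 Background and Notation

### 2.1 Fairness of Order $d$

Let $X$ be the input, $Y\in\{0,1\}$ the label, and $A=(A_1,\dots,A_K)$ the sensitive features, each with finitely many values. A classifier $f:\mathcal X\to[0,1]$ predicts $\hat Y_f=1$ with probability $f(X)$. For a cost $c\in(0,1)$, its risk is $(1-c)P(\hat Y_f=0,Y=1)+cP(\hat Y_f=1,Y=0)$.

A fairness notion specifies an event $\mathcal G_f$ and a probability $\mathbb P$, whose expectation we write as $\mathbb E$.

- For Demographic Parity (DP), Equal Opportunity (EO) and Predictive Equality (PE), $\mathcal G_f=\{\hat Y_f=1\}$. The probability $\mathbb P$ is $P$, $P(\cdot\mid Y=1)$ and $P(\cdot\mid Y=0)$, respectively.
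- For Accuracy Parity (AP), $\mathcal G_f=\{\hat Y_f\ne Y\}$ and $\mathbb P=P$.

Every group $a=(a_1,\dots,a_K)$ is assumed to have positive probability. For $U\subseteq[K]$, define the *rates* $s(f)=\mathbb P(\mathcal G_f)$ and $s_{a_U}(f)=\mathbb P(\mathcal G_f\mid A_U=a_U)$. With $0/0=1$, the measures of Y. Yang et al. (2025) are
$$\mathrm{MD}(f)=\max_a|s(f)-s_a(f)|,\qquad \mathrm{MR}(f)=\min_a\min\Big\{\frac{s_a(f)}{s(f)},\frac{1-s_a(f)}{1-s(f)}\Big\}.$$
Note that $\mathrm{MD}(f)\le1-\mathrm{MR}(f)$.

**Definition 1 ($d$-Wise Fairness).** A classifier is *$d$-wise fair* if $s_{a_U}(f)=s(f)$ for all $a$ and all $|U|\le d$. It is a *Bayes-optimal* $d$-wise fair classifier if it has the least risk among these.

The cases $d=1$ and $d=K$ are perfect independent and perfect intersectional fairness.

### 2.2 Proxies

**Definition 2 (Proxy Model).** Random variables $W=(W_1,\dots,W_K)$ are *proxies* if, under $\mathbb P$,

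1. the pairs $(A_k,W_k)$ are independent, and
2. $X$ is independent of $A$ given $W$. For AP we require this of $(X,Y)$.

They have *full rank* if each $W_k$ takes finitely many values and the matrix $\mathbb P(W_k=w\mid A_k=b)$ has rank equal to the number of those values.

We assume a proxy model throughout. The proxies may be latent, and $X$ may contain any amount of other information. A noisy copy of $A_k$ with an invertible confusion matrix has full rank. The attribute-aware setting is the case $W=A$.

The normalized membership probabilities are
$$\gamma_{k,b}=\frac{\mathbb P(A_k=b\mid W_k)}{\mathbb P(A_k=b)},\qquad\gamma_{a_U}=\prod_{k\in U}\gamma_{k,a_k}.$$

## 3 Worst-Case Fairness Measures

### 3.1 Reduction to the Proxies

Call a function $g(W)\in[0,1]$ a *profile*. It is *$d$-wise fair* if $\mathbb E[g\gamma_{a_U}]=\mathbb Eg$ for all $a$ and all $|U|\le d$. The profile of a classifier is $g_f=\mathbb P(\mathcal G_f\mid W)$. Appendix C contains all proofs.

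**Lemma 1.**

(i) $s(f)=\mathbb Eg_f$ and $s_{a_U}(f)=\mathbb E[g_f\gamma_{a_U}]$.

(ii) Let the proxies have full rank and let $g$ be $d$-wise fair. Then $\mathbb E[gq]=\mathbb Eg\,\mathbb Eq$ whenever $q$ is a sum of functions of at most $d$ proxies each.

(iii) Fix a notion, a cost, the law of $(A,W)$, and a profile with $0<g<1$ (for AP, $0<g<1/2$). There is a distribution with these proxies and with $Y$ independent of $A$ whose unique unconstrained Bayes classifier has profile $g$.

We therefore study
$$\mathrm{MD}^*_d(a)=\sup_g\big|\mathbb Eg-\mathbb E[g\gamma_a]\big|,\qquad \mathrm{MR}^*_d(a)=\inf_g\frac{\mathbb E[g\gamma_a]}{\mathbb Eg},$$
where $g$ ranges over $d$-wise fair profiles. This class is closed under $g\mapsto1-g$, so $\mathrm{MR}^*_d(a)$ bounds both ratios in $\mathrm{MR}(f)$.

### 3.2 The Clipped Hellinger Index

**Definition 3 (Clipped Hellinger Index).** Let $\gamma\ge0$ with $\mathbb E\gamma=1$, and let $\beta\ge0$ be the largest solution of $\beta=\mathbb E\min(\sqrt\gamma,2\beta)$. The index of $\gamma$ is
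$$\tau(\gamma)=2-2\beta^2-\mathbb E(\gamma-4\beta^2)_+ .$$

If $\sqrt\gamma\le2\,\mathbb E\sqrt\gamma$, nothing is clipped. Then $\beta=\mathbb E\sqrt\gamma$ is the Hellinger affinity between the group and the population, and $\tau(\gamma)=2\operatorname{Var}\sqrt\gamma$.

**Lemma 2.** Let $v=(\gamma-4\beta^2)_+$. There is a function $u$ of $\gamma$ such that
$$\gamma=\beta^2(1+u)^2+v,\qquad|u|\le1,\qquad\mathbb Eu=0,\qquad u=1\text{ wherever }v>0.\tag{1}$$
Let $N$ take the values $0,1,2$ with probabilities $\beta^2,\ \mathbb Ev,\ \beta^2\mathbb Eu^2$. Then $N$ has mean $\tau=\tau(\gamma)$, and
$$2\Pr(N=2)\le\operatorname{Var}N\le2\tau,\qquad\operatorname{Var}\sqrt\gamma\le\tau\le\min(1,2\operatorname{Var}\sqrt\gamma).$$

We use $\Pr$ and $\mathsf E$ for auxiliary randomness such as $N$. For a group $a$, let $N_1,\dots,N_K$ be independent variables attached in this way to $\gamma_{1,a_1},\dots,\gamma_{K,a_K}$. Put
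$$N_a=\sum_kN_k,\qquad T_a=\mathsf EN_a=\sum_k\tau(\gamma_{k,a_k}),\qquad\sigma_a^2=\operatorname{Var}N_a\le2T_a .$$

## 4 The Threshold for Bayes-Optimal Fair Classifiers

We first show that no order appreciably below $T_a$ protects group $a$.

**Theorem 1 (Below the Threshold).** For arbitrary proxies and $d<T_a$, there is a $d$-wise fair profile with
$$\mathbb Eg=\frac12,\qquad\frac{\mathbb E[g\gamma_a]}{\mathbb Eg}\le\frac{15\,\sigma_a^2}{(T_a-d)^2}.$$

Under DP this profile selects exactly half of every group defined by at most $d$ features. Once $T_a-d\gg\sqrt{T_a}$, it selects almost nobody from group $a$.

### 4.1 Mean Difference

**Theorem 2 (Above the Threshold, MD).** For full-rank proxies and $t=d+1-T_a>0$,
$$\mathrm{MD}^*_d(a)\le\inf_{R\ge1}R^{-d-1}\,\mathsf ER^{N_a}\le\exp\Big(-\frac{t^2}{2\sigma_a^2+4t/3}\Big).$$

The worst mean difference thus falls from at least about $1/2$ to about $0$ within $O(\sqrt{T_a}+1)$ of $T_a$, whatever the value of $K$.

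### 4.2 Mean Ratio

An additive bound says nothing about ratios for a classifier that selects very few people. The threshold is nevertheless the same.

**Theorem 3 (Above the Threshold, MR).** For full-rank proxies, $d\ge1$ and $m=\lceil4\sqrt{d\log(4d)}\rceil$,
$$\mathrm{MR}^*_d(a)\ge1-5\sqrt{(m+1)\Pr(N_a\ge d-2m-1)}.$$

The answer to our question follows.

**Corollary 1 (Sharp Threshold).** Fix a fairness notion, a cost and full-rank proxies. Let $T=\max_aT_a$, $0<\varepsilon<1/2$ and $\ell=\log((T+2)/\varepsilon)$. There is a universal constant $C$ such that the following hold.

(i) If $d\ge T+C(\sqrt{T\ell}+\ell)$, then for every distribution with these proxies, every $d$-wise fair classifier has $\mathrm{MD}\le\varepsilon$ and $\mathrm{MR}\ge1-\varepsilon$. In particular, the Bayes-optimal ones do.

(ii) If $d<T-6\sqrt{T/\varepsilon}$, then for some distribution with these proxies and with $Y$ independent of $A$, the unique Bayes-optimal $d$-wise fair classifier has $\mathrm{MR}<\varepsilon$ and $\mathrm{MD}>(1-\varepsilon)/2$. For AP the last bound is $(1-\varepsilon)/4$.

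## 5 Arbitrary Proxies

A continuous score is not a full-rank proxy. Theorem 1 still applies to it, but MD and MR now behave differently.

### 5.1 Mean Difference

When the pairs $(A_k,W_k)$ share one law, the threshold is given by an extremal problem for a single feature. Write $\gamma_b=\gamma_{1,b}$. Let $V$ be the complex span of the $\gamma_b$, with the $L^1$ norm. It is finite-dimensional and contains the constant $1$. Let $\mathcal S$ be the set of holomorphic maps $\Phi$ from the open unit disc to the closed unit ball of $V^*$ that satisfy $\langle\Phi(0),1\rangle=0$. Define
$$\mu_b(r)=\max_{\Phi\in\mathcal S}|\langle\Phi(r),\gamma_b\rangle|,\qquad\tau^\sharp_b=1-\lim_{r\uparrow1}\frac{1-\mu_b(r)}{1-r},\qquad T_a^\sharp=\sum_k\tau^\sharp_{a_k}.$$

**Theorem 4 (MD for Arbitrary Proxies).**

(i) In every proxy model, $\mathrm{MD}^*_d(a)\le2^{-(d+1)/2}e^{5T_a/2}$.

(ii) Let the pairs $(A_k,W_k)$ have a fixed common law. Then the limit above exists, and $\tau(\gamma_b)\le\tau_b^\sharp\le8\tau(\gamma_b)$. For fixed $\varepsilon>0$ and $K\to\infty$, uniformly in $a$,
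$$\mathrm{MD}^*_d(a)\ge\tfrac12-o(1)\ \text{ if }d\le T_a^\sharp-\varepsilon K,\qquad\mathrm{MD}^*_d(a)\le e^{-\Omega(K)}\ \text{ if }d\ge T_a^\sharp+\varepsilon K.$$

### 5.2 Mean Ratio

For $A_k\in\{0,1\}$, let $\xi_k=\mathbb P(A_k=1\mid W_k)$. The *extreme proxy* $\widetilde W_k$ takes only the values $\operatorname{ess\,inf}\xi_k$ and $\operatorname{ess\,sup}\xi_k$, and satisfies $\mathbb P(A_k=1\mid\widetilde W_k)=\widetilde W_k$. It has full rank.

**Theorem 5 (MR for Arbitrary Proxies).** For binary features, $\mathrm{MR}^*_d(a)$ is unchanged when every proxy is replaced by its extreme proxy. Hence Theorems 1 and 3, applied to $\widetilde W$, give the MR threshold.

## 6 Examples

**Noisy labels.** Let each $A_k$ be a fair bit and let $W_k$ be a copy flipped with probability $p$. Nothing is clipped, and $\tau=1-2\sqrt{p(1-p)}$.

| Proxy accuracy | 60% | 70% | 80% | 90% | 99% | 100% |
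|---|---|---|---|---|---|---|
| $T/K$ | 0.020 | 0.083 | 0.200 | 0.400 | 0.801 | 1 |

For binary features, $d$-wise fairness consists of $\sum_{1\le j\le d}\binom Kj$ linear equations. At 80% accuracy and large $K$, about $2^{0.722K}$ equations therefore protect all $2^K$ groups.

**Attribute-aware classifiers.** If $W=A$, then $T_a=\sum_k\min\{1,\,2\mathbb P(A_k\ne a_k)\}$. Every minority trait of a group adds one full order to what is needed to protect it. A trait shared by 95% of the population adds only $0.1$.

**Gaussian scores.** Let $A_k=\pm1$ be balanced and let $W_k\sim\mathcal N(\theta A_k,1)$ with $\theta>0$ small. By Lemma 2 and Theorem 4, the MD threshold is $O(\theta^2K)$. The extreme proxy, however, reveals $A_k$. The profile $(1-\prod_ka_kA_k)/2$ is $(K-1)$-wise fair and excludes group $a$, so Theorem 5 gives $\mathrm{MR}^*_{K-1}(a)=0$. No order below $K$ gives any ratio guarantee, however weak the scores are.

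## 7 Conclusion

In the proxy model, the passage from independent to intersectional fairness happens abruptly, at an order determined by the membership probabilities of the individual features. For full-rank proxies this order is the sum of their clipped Hellinger indices, under both MD and MR. For richer proxies, the choice between the two measures can decide whether a small fraction of the features must be intersected or all of them.

---

# Appendix

## A Related Work

**Fairness.** Kearns et al. (2018) and F. Yang et al. (2020) show by example that marginal parity does not protect intersections. Molina and Loiseau (2022) compute intersectional from marginal unfairness when the features are independent, both unconditionally and given the prediction. That hypothesis restricts the classifier. Their general bounds hold with high probability over groups. Our hypothesis concerns only the data, and our bounds hold for each group.

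**Bounded independence.** Theorem 3 bounds the expectation of a product under a $d$-wise independent law. Gopalan and Yehudayoff (2014) treat such expectations by expanding in elementary symmetric polynomials and controlling the high-degree ones through real-rootedness. We borrow this strategy. Their inequalities lose a constant factor per degree, whereas Lemma 4 is precise enough to locate the threshold.

Two special cases of our constant have classical relatives. For identical noisy bits, $\mathrm{MR}^*_d$ is a one-dimensional moment problem of the kind studied by Benjamini, Gurel-Gurevich and Peled (2012). The threshold curve is then the Krawtchouk curve in the covering-radius bound of Tietäväinen (1990). The attribute-aware value $2\sum_k\mathbb P(A_k\neq a_k)$ for a majority group parallels the bound $2\kappa$ in the lower-bound sieve of Selberg (1991). Our contribution is the formula for arbitrary product weights, with a matching *bounded* profile.

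**Tail spaces.** For noisy bits with correlation $\rho$, Theorems 1 and 2 concern the $L^\infty$ norm of the noise operator on functions with no Fourier weight up to level $d$. They show that this norm drops from nearly $1$ to nearly $0$ at $d=(1-\sqrt{1-\rho^2})K$. The bounds of Mendel and Naor (2014) and Eskenazis and Ivanisvili (2019, Theorem 11) concern $L^p$ with $1<p<\infty$. Applying the maximum principle to a complexified noise parameter is standard in that literature.

**Other tools.** The pairing of analytic discs with dual maps in Theorems 1, 2 and 4 is modeled on the theory of complex geodesics (Lempert, 1981). Lemma 3 is the kernel of Bohman (1960). Theorem 5 uses the comparison of experiments by mean-preserving spreads (Blackwell, 1953).

## B Extensions

### B.1 Approximate Low-Order Fairness

The MD threshold survives an exponentially small tolerance at low order, and in general no larger one.

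**Proposition 1.**

(i) For full-rank proxies, choose $\kappa$ so that $\|h\|_\infty\le\kappa\max_b|\mathbb E[h\gamma_{k,b}]|$ for all $k$ and all functions $h(W_k)$. If all rates of order at most $d$ are within $\delta$ of $s(f)$, then
$$|s(f)-s_a(f)|\le\mathrm{MD}^*_d(a)+3(2+\kappa)^K\delta.$$

(ii) For noisy fair bits with $\rho=1-2p>0$, let $0<\varepsilon<1$ and $\delta=e^{-\rho^2\varepsilon^2K/8}$. Some profile has all rates of order at most $(1-\varepsilon)K$ in $[0,\delta]$, and one intersectional rate at least $1-\delta$.

### B.2 Correlated Features and Equalized Odds

Suppose the features are correlated, but each proxy is still generated from its own feature with independent noise. The intersectional rates of a profile then do not depend on the law of $A$. The theorems therefore hold once the population and low-order rates are computed under a product reweighting of the groups.

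For Equalized Odds, Corollary 1(i) holds with the larger of the EO and PE thresholds, provided the proxy model holds within each class.

## C Proofs

When a group $a$ is fixed, we write $\gamma_k=\gamma_{k,a_k}$ and let $\beta_k,u_k,v_k$ be as in (1).

### C.1 Proof of Lemma 1

(i) Condition 2 gives $\mathbb P(\mathcal G_f\mid W,A)=g_f(W)$. By condition 1 and Bayes' rule, conditioning on $A_U=a_U$ multiplies the law of $W$ by $\gamma_{a_U}$.

(ii) Full rank means that the $\gamma_{k,b}$ span all functions of $W_k$. Hence the $\gamma_{a_U}$ span all functions of $W_U$. The claimed identity is linear in $q$ and holds for each $\gamma_{a_U}$ with $|U|\le d$.

(iii) Let $Y\sim\mathrm{Bern}(c)$ be independent of $(A,W)$. Given $(A,W,Y)$, draw a bit $X'$ with mean $g_Y(W)$, and set $X=(W,X')$. Choose $(g_0,g_1)$ as follows:

- DP: $\big(g-cg(1-g),\ g+(1-c)g(1-g)\big)$;
- EO: $(0,g)$;
- PE: $(g,1)$;
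- AP: $(g,1-g)$.

In each case $g_1>g_0$. So $P(Y=1\mid X)$ is above $c$ when $X'=1$ and below $c$ when $X'=0$. The Bayes classifier is therefore $f(X)=X'$, uniquely up to null sets, and its profile is $g$. ∎

### C.2 Proof of Lemma 2

If $\beta>0$, take $u=\min(\sqrt\gamma/\beta,2)-1$.

If $\beta=0$, then $\alpha=\mathbb P(\gamma>0)\le1/2$. Otherwise $\mathbb E\min(\sqrt\gamma,2x)$ would exceed $x$ for small $x>0$ and be at most $x$ at $x=1$, giving a positive solution. Take $u=1$ on $\{\gamma>0\}$ and $u=-\alpha/(1-\alpha)$ elsewhere.

In both cases (1) holds. Taking expectations in (1) shows that the three probabilities $p_0,p_1,p_2$ sum to one, so $\mathsf EN=2-2p_0-p_1=\tau$. Since $p_2\le p_0$,
$$\operatorname{Var}N=p_0+p_2-(p_0-p_2)^2\ge2p_2 .$$
Also $\operatorname{Var}N\le\mathsf EN^2\le2\tau$.

Let $B=\mathbb E\sqrt\gamma\ge\beta$. Then $\tau=1-p_0+p_2$ lies in $[1-B^2,1]$. Finally, put $y=(\sqrt\gamma-2\beta)_+$, so that $B=\beta+\mathbb Ey$ and $v=4\beta y+y^2$. Since $\mathbb P(y>0)\le\mathbb P(u=1)\le1/2$, Cauchy–Schwarz gives $2(\mathbb Ey)^2\le\mathbb Ey^2$. Hence $2B^2\le2\beta^2+\mathbb Ev$, which is $\tau\le2(1-B^2)$. ∎

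### C.3 Helper Lemmas

**Lemma 3.** For $\lambda>0$ there is a real random variable $\Theta$ with $\mathsf E\Theta^2=\pi^2/\lambda^2$ and $\mathsf Ee^{it\Theta}=0$ for all $|t|\ge\lambda$.

*Proof.* Let $\chi(t)=\cos(\pi t/\lambda)\mathbf 1[|t|\le\lambda/2]$, and give $\Theta$ a density proportional to $|\hat\chi|^2$. Its characteristic function is proportional to $\chi*\chi$. By Plancherel, $\mathsf E\Theta^2=\|\chi'\|_2^2/\|\chi\|_2^2=\pi^2/\lambda^2$. ∎

The next lemma says that the coefficients of a real-rooted polynomial cannot be large on both sides of a window and small inside it. The roots may have either sign.

**Lemma 4.** Let $\psi(\zeta)=\prod_k(1+u_k\zeta)=\sum_je_j\zeta^j$ with real $u_k$. Let the integers $4\le m<n$ satisfy $m^2\ge32n\log(8n)$. Then
$$\min\Big\{\sum_{j<n-m}|e_j|,\ \sum_{j>n}|e_j|\Big\}\le\sum_{j=n-m}^n|e_j|.$$

*Proof.* We may assume $\deg\psi>n$. Let $M(r)=\max_{|\zeta|=r}|\psi(\zeta)|$ and
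$$L(b)=2\log M(\sqrt b)=\max_{x:\,x^2\le b}\ \sum_k\log(1+2u_kx+u_k^2b).$$
The sum is jointly concave on the convex set $\{(x,b):x^2\le b\}$, so $L$ is concave on $(0,\infty)$.

Put $j_0=n-m/2$. The function $L(b)-j_0\log b$ tends to $+\infty$ at both ends of $(0,\infty)$, so it has a minimizer $b=r^2$. There the concave function $L$ is touched from below by $j_0\log b+\text{const}$, so its supergradient equals $j_0/b$. For $|y|\le1$ this gives
$$L(be^y)\le L(b)+j_0(e^y-1)\le L(b)+j_0y+ny^2.$$
Let $\lambda=m/(4n)$. Cauchy's estimate on the circle of radius $re^{y/2}$, with $y=\lambda\operatorname{sign}(j-j_0)$, yields
$$|e_j|r^j\le M(r)\exp\big(n\lambda^2/2-\lambda|j-j_0|/2\big).$$
Summing over $j$ outside the window $I=[n-m,n]$,
$$\sum_{j\notin I}|e_j|r^j\le M(r)\,\frac4\lambda\,e^{n\lambda^2/2-\lambda m/4}=M(r)\,\frac{16n}m\,e^{-m^2/(32n)}\le\frac{M(r)}2.$$
Since $M(r)\le\sum_j|e_j|r^j$, we obtain $\sum_{j\notin I}|e_j|r^j\le\sum_{j\in I}|e_j|r^j$. If $r\ge1$, dividing by $r^n$ bounds the sum over $j>n$. If $r\le1$, dividing by $r^{n-m}$ bounds the sum over $j<n-m$. ∎

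### C.4 Proof of Theorem 1

For $\zeta=e^{i\theta}$, define the function of $W_k$
$$\phi_k(\zeta)=\frac{u_k}\zeta+\frac{1-u_k^2}{1+u_k\zeta},$$
where the second term is $0$ when $|u_k|=1$. When $|u_k|<1$ we have $\phi_k=(1+u_k\bar\zeta)/(1+u_k\zeta)$. So $|\phi_k|=1$ in all cases. Take $\Theta$ from Lemma 3 with $\lambda=T_a-d$, and set
$$h=\operatorname{Re}\,\mathsf E\Big[e^{iT_a\Theta}\prod_k\phi_k(e^{i\Theta})\Big],\qquad g=\frac{1-h}2\in[0,1].$$

*Low-order groups.* The second term of $\phi_k$ is bounded by $2$ on the closed unit disc, continuous there, and holomorphic inside. By dominated convergence, $\zeta\,\mathbb E[\gamma_{k,b}\phi_k(\zeta)]$ belongs to the disc algebra. So does $\mathbb E\phi_k(\zeta)$, because $\mathbb Eu_k=0$. By independence, for any group $a'$ and $|U|\le d$,
$$\mathbb E\Big[\gamma_{a'_U}\prod_k\phi_k(\zeta)\Big]=\zeta^{-d}F(\zeta),$$
where $F$ is a uniform limit of polynomials. Lemma 3 gives $\mathsf Ee^{i(T_a-d+j)\Theta}=0$ for all $j\ge0$. Hence $\mathbb E[h\gamma_{a'_U}]=0$, including for $U=\emptyset$. Thus $g$ is $d$-wise fair with mean $1/2$.

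*The group $a$.* Drop the index $k$. The identity $(1+u)^2=|1+u\zeta|^2+u|1-\zeta|^2$ gives
$$(1+u)^2\phi=(1+u\bar\zeta)^2+u|1-\zeta|^2\phi.$$
Also $v\phi=v\bar\zeta$, since $u=1$ wherever $v>0$. By (1),
$$\mathbb E[\gamma\phi]=\mathsf E\zeta^{-N}+\beta^2|1-\zeta|^2\,\mathbb E[u(\phi-1)].$$
We have $|\phi-1|\le2|u|$. This is trivial for $|u|=1$. Otherwise it follows from $|\phi-1|=2|u\sin\theta|/|1+u\zeta|$ and $|1+u\zeta|\ge|\sin\theta|$. By Lemma 2,
$$\big|\mathbb E[\gamma\phi]-\mathsf E\zeta^{-N}\big|\le2\theta^2\beta^2\mathbb Eu^2\le\theta^2\operatorname{Var}N.$$
Both terms on the left have modulus at most one, so their products over $k$ differ by at most $\sigma_a^2\theta^2$. With $N_a$ independent of $\Theta$,
$$\mathbb E[h\gamma_a]\ge\mathsf E\cos\big((T_a-N_a)\Theta\big)-\sigma_a^2\,\mathsf E\Theta^2\ge1-\frac{3\pi^2\sigma_a^2}{2(T_a-d)^2}.$$
Finally, $\mathbb E[g\gamma_a]/\mathbb Eg=1-\mathbb E[h\gamma_a]$ and $3\pi^2/2<15$. ∎

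### C.5 Proof of Theorem 2

Let $g$ be $d$-wise fair. Define
$$p_k(\zeta)=\beta_k^2(1+u_k\zeta)^2+v_k\zeta,\qquad G(\zeta)=\mathbb E\Big[(g-\mathbb Eg)\prod_kp_k(\zeta)\Big].$$
By (1), $G(1)=\mathbb E[g\gamma_a]-\mathbb Eg$. Each $p_k(0)$ is constant, so the coefficient of $\zeta^j$ in the product is a sum of functions of at most $j$ proxies. By Lemma 1(ii), $G(\zeta)/\zeta^{d+1}$ is a polynomial.

For $|\zeta|=R$, since $\mathbb Eu_k=0$,
$$\mathbb E|p_k(\zeta)|\le\beta_k^2(1+R^2\mathbb Eu_k^2)+R\,\mathbb Ev_k=\mathsf ER^{N_k}.$$
The maximum principle gives $|G(1)|\le R^{-d-1}\mathsf ER^{N_a}$ for all $R\ge1$. The second inequality is Bernstein's bound on this Chernoff expression, using $N_k-\mathsf EN_k\le2$. ∎

### C.6 Proof of Theorem 3

Let $g$ be $d$-wise fair with $\mathbb Eg>0$. For $J\subseteq[K]$, define a nonnegative measure by
$$\nu_J(q)=\frac1{\mathbb Eg}\,\mathbb E\Big[g\,q\prod_{k\in J}v_k\prod_{k\notin J}\beta_k^2\Big].$$
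Let $e^J_j$ be the $j$-th elementary symmetric polynomial in $(u_k)_{k\notin J}$, and let $\psi_J=\prod_{k\notin J}(1+u_k)=\sum_je^J_j$. Expanding (1) gives
$$\frac{\mathbb E[g\gamma_a]}{\mathbb Eg}=\sum_J\nu_J(\psi_J^2).\tag{2}$$

Put $n_J=\lfloor(d-|J|)/2\rfloor$. For $i,j\le n_J$, each term of $e_i^Je_j^J\prod_{k\in J}v_k$ involves at most $d$ proxies. Lemma 1(ii), independence and $\mathbb Eu_k=0$ then give
$$\nu_J(e_i^Je_j^J)=\mathbf 1[i=j]\,P_{J,j},\qquad P_{J,j}=\Pr\big(\{k:N_k=1\}=J,\ N_a=|J|+2j\big).$$
The numbers $P_{J,j}$ sum to one over all $J$ and $j\ge0$. Those with $j\ge n_J-m$ have $|J|+2j\ge d-2m-1$, so they sum to at most $\varepsilon_0=\Pr(N_a\ge d-2m-1)$.

From now on, sum only over $J$ with $n_J>m$. This can only decrease (2). Define
$$x_J=\sum_{j<n_J-m}e_j^J,\qquad y_J=\sum_{j=n_J-m}^{n_J}|e_j^J|.$$
Then
$$1-\varepsilon_0\le\sum_J\nu_J(x_J^2)\le1,\qquad\sum_J\nu_J(y_J^2)\le(m+1)\varepsilon_0 .$$
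Since $n_J\le d/2$, Lemma 4 applies at every value of $W$. Either of its alternatives gives $|\psi_J|\ge|x_J|-2y_J$, and hence $\psi_J^2\ge x_J^2-4|x_J|y_J$. By Cauchy–Schwarz, (2) is at least
$$1-\varepsilon_0-4\sqrt{(m+1)\varepsilon_0}\ \ge\ 1-5\sqrt{(m+1)\varepsilon_0}.\qquad∎$$

### C.7 Proof of Corollary 1

(i) Put $Q=\sqrt{T\ell}+\ell$, and note that $\ell>1$. It suffices to treat $d=\lceil T+CQ\rceil$. Then $m=O(\sqrt{C\log(2C)}\,Q)$, so $2m+1\le CQ/2$ for large $C$. Bernstein's inequality, with $\sigma_a^2\le2T$ and $\max(T,Q)\le Q^2/\ell$, gives
$$\Pr(N_a\ge d-2m-1)\le\exp\Big(-\frac{C^2Q^2/4}{4T+2CQ/3}\Big)\le e^{-C\ell/20}.$$
Also $m+1\le CQ\le2Ce^\ell$. For a large universal $C$, Theorem 3 yields $\mathrm{MR}^*_d(a)\ge1-e^{-\ell}\ge1-\varepsilon$ for every $a$. The MD bound follows from $\mathrm{MD}\le1-\mathrm{MR}$.

(ii) Choose $a$ with $T_a=T$. The profile $g$ of Theorem 1 has ratio at most $30T/(T-d)^2<\varepsilon$. Apply Lemma 1(iii) to $\eta+(1-2\eta)g$ with $\eta>0$ small, or to half of this profile for AP. The unique unconstrained Bayes classifier is then $d$-wise fair, so it is also the unique constrained optimum. It has the stated MD and MR. ∎

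### C.8 Proof of Theorem 4

**Part (i).** For one feature, put $x=(\sqrt\gamma+1)/2$ and $y=(\sqrt\gamma-1)/2$. Then $\mathbb Exy=0$, $\mathbb Ex^2+\mathbb Ey^2=1$ and $4\,\mathbb Ex^2\,\mathbb Ey^2=\operatorname{Var}\sqrt\gamma$. Given $\zeta$, choose $\omega$ with $\omega+1/\omega=4\zeta-2$. Then $1-\zeta+\zeta\gamma=(x+\omega y)(x+y/\omega)$, and Cauchy–Schwarz gives
$$\big(\mathbb E|1-\zeta+\zeta\gamma|\big)^2\le1+\tfrac14\big(|\omega|-|\omega|^{-1}\big)^2\operatorname{Var}\sqrt\gamma\le1+|2\zeta-1|^2\operatorname{Var}\sqrt\gamma.$$

Let $I=\sum_k\operatorname{Var}\sqrt{\gamma_k}\le T_a$. For a $d$-wise fair $g$, the entire function
$$G(\zeta)=e^{2I(\zeta-1)}\,\mathbb E\Big[(g-\mathbb Eg)\prod_k(1-\zeta+\zeta\gamma_k)\Big]$$
vanishes to order at least $d+1$ at $0$. It satisfies $|G(\zeta)|\le\exp\big(I(2|\zeta|^2-3/2)\big)$. Apply the maximum principle to $G(\zeta)/\zeta^{d+1}$ on $|\zeta|\le\sqrt2$.

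**Part (ii).** Here subscripts of $\gamma$ denote feature values, as in Section 5.1.

*Step 1: the limit exists.* By Montel's theorem, $\mathcal S$ is compact under locally uniform convergence. The map $\langle\Phi(\zeta),q\rangle=\zeta\,\mathbb Eq$ shows that $\mu_b(r)\ge r$. So $D_b=\liminf_{r\uparrow1}(1-\mu_b(r))/(1-r)$ lies in $[0,1]$.

Take $r_n\uparrow1$ attaining this limit inferior, and $\Phi_n\in\mathcal S$ with $\langle\Phi_n(r_n),\gamma_b\rangle=\mu_b(r_n)$. Pass to a subsequence converging to some $\Phi_b\in\mathcal S$, and put $c_b(\zeta)=\langle\Phi_b(\zeta),\gamma_b\rangle$. The Schwarz–Pick inequality at the points $r_n$ and $\zeta$ gives, in the limit,
$$|1-c_b(\zeta)|^2\le D_b\,\frac{|1-\zeta|^2}{1-|\zeta|^2}\,\big(1-|c_b(\zeta)|^2\big).$$
By the Julia–Carathéodory theorem (Ahlfors, 1973, Chapter 1), a holomorphic self-map of the disc satisfying this inequality has $(1-c_b(\zeta))/(1-\zeta)\to D'$ as $\zeta\to1$ nontangentially, for some $0\le D'\le D_b$. The only other possibility is $c_b\equiv1$, where this holds with $D'=0$. Since $\mu_b(r)\ge|c_b(r)|$, the limit superior of $(1-\mu_b(r))/(1-r)$ is at most $D'$. Hence the limit exists, and $D'=D_b=1-\tau_b^\sharp$.

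*Step 2: below the threshold.* Let $D=1-T_a^\sharp/K$. Fix $y>0$, take $\Theta$ from Lemma 3 with $\lambda=\varepsilon$, and put $\zeta=e^{(i\Theta-y)/K}$. On $V^{\otimes K}\subseteq L^1$, define
$$\Lambda(q)=\mathsf E\Big[e^{-iD\Theta}\Big\langle\bigotimes_k\Phi_{a_k}(\zeta),q\Big\rangle\Big].$$
By Hahn–Banach, each $\Phi_{a_k}(\zeta)$ is integration against a function bounded by one. The same is then true of their tensor product, so $\|\Lambda\|\le1$. By Hahn–Banach again, there is a real $h(W)$ with $|h|\le1$ and $\mathbb E[hq]=\operatorname{Re}\Lambda(q)$ for all real $q\in V^{\otimes K}$.

If $q=\gamma_{a'_U}$ with $|U|\le d$, the pairing is a power series containing only powers $\zeta^j$ with $j\ge K-d$. The resulting frequencies satisfy $j/K-D\ge\varepsilon$, so $\Lambda(q)=0$.

For $q=\gamma_a$ and fixed $\Theta$, the point $\zeta$ tends to $1$ nontangentially. Step 1 gives $\prod_kc_{a_k}(\zeta)=e^{-D(y-i\Theta)}+o(1)$, uniformly in $a$. By dominated convergence, $\Lambda(\gamma_a)=e^{-Dy}+o(1)$. The profile $(1-h)/2$ therefore shows that $\mathrm{MD}_d^*(a)\ge e^{-y}/2-o(1)$, and $y>0$ was arbitrary.

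*Step 3: above the threshold.* For $0<r<1$, let $\omega_r$ be harmonic measure at $r$ on the unit circle:
$$d\omega_r=\frac{(1-r^2)\,\zeta}{(\zeta-r)(1-r\zeta)}\,\frac{d\theta}{2\pi}.$$
Let $m_b$ be the infimum of $\int\|p(\zeta)\|_1\,d\omega_r$ over $V$-valued polynomials $p$ such that $p(0)$ is a constant function and $p(r)=\gamma_b$. We claim that $m_b\le\mu_b(r)/r$.

The number $m_b$ is the distance in $L^1(\omega_r;V)$ from $p_0=\zeta\gamma_b/r$ to the subspace of polynomials with $p(0)$ constant and $p(r)=0$. By Hahn–Banach, some $\phi\in L^\infty(\omega_r;V^*)$ of norm at most one annihilates this subspace and satisfies $\int\langle\phi,p_0\rangle\,d\omega_r=m_b$. Put $\Phi=\zeta\phi$. Testing against $(\zeta-r)(1-r\zeta)\zeta^jq$ gives
$$\int\zeta^j\langle\Phi,q\rangle\,d\theta=0$$
for $j\ge1$ and $q\in V$, and also for $j=0$ and $q=1$. So the Poisson extension of $\Phi$ belongs to $\mathcal S$, and $m_b=\langle\Phi(r),\gamma_b\rangle/r$. This proves the claim.

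Now take admissible polynomials $p_b$ and a $d$-wise fair $g$. Let $G(\zeta)=\mathbb E[(g-\mathbb Eg)\prod_kp_{a_k}(\zeta)]$, where the $k$-th factor is evaluated at $W_k$. The coefficient of $\zeta^j$ in the product lies in the span of the $\gamma_{a'_U}$ with $|U|\le j$. Hence $G/\zeta^{d+1}$ is a polynomial. Subharmonicity of $\log|G/\zeta^{d+1}|$ and Jensen's inequality give
$$|\mathbb E[g\gamma_a]-\mathbb Eg|=|G(r)|\le r^{d+1}\prod_k\int\|p_{a_k}\|_1\,d\omega_r .$$
By Step 1 we can fix $r$ so close to $1$ that $\mu_b(r)/r\le r^{-\tau_b^\sharp-\varepsilon/2}$ for all $b$. Taking infima over the $p_b$ yields $\mathrm{MD}_d^*(a)\le r^{\varepsilon K/2}$.

Finally, take $a=(b,\dots,b)$. Comparing Step 3 with Theorem 1 gives $\tau(\gamma_b)\le\tau_b^\sharp$. Comparing Step 2 with part (i) gives $\tau^\sharp_b\le8\tau(\gamma_b)$, since $5/\log2<8$. ∎

### C.9 Proof of Theorem 5

Each $\gamma_{k,b}$ is an affine function of $\xi_k$. The corresponding weight $\widetilde\gamma_{k,b}$ of the extreme proxy is the same affine function of $\widetilde W_k$.

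Given $W$, draw the two-valued variables $\widetilde W_k$ independently with means $\xi_k$. This produces the correct law of $\widetilde W$. For any profile $g$, the profile $\widetilde g=\mathbb E[g\mid\widetilde W]$ satisfies
$$\mathbb E[\widetilde g\,\widetilde\gamma_{a_U}]=\mathbb E[g\,\widetilde\gamma_{a_U}]=\mathbb E[g\gamma_{a_U}].$$
So every system of rates attainable from $W$ is attainable from $\widetilde W$.

Conversely, let $\widetilde g$ be $d$-wise fair with positive mean. By mixing with the constant $1/2$, we may assume $0<\widetilde g<1$, at an arbitrarily small change in its ratio. Features with constant $\xi_k$ can be ignored. For the others, let $E_k^-$ and $E_k^+$ be the events that $\xi_k$ is within $\eta$ of its essential infimum and supremum. Consider the two-valued proxy with posteriors $\mathbb E[\xi_k\mid E_k^\pm]$, and let $\alpha_k^\pm$ be the probabilities of its two values.

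For two-valued proxies with distinct posteriors, the linear map from a function to its intersectional rates is invertible and depends continuously on the posteriors. So for small $\eta$, some profile $g'$ of the new proxies has exactly the rates of $\widetilde g$. Define
$$g=\lambda\sum_{z\in\{-,+\}^K}g'(z)\prod_k\frac{\alpha_k^{z_k}\,\mathbf 1[E_k^{z_k}]}{\mathbb P(E_k^{z_k})},$$
with $\lambda>0$ small enough that $g\le1$. Because the weights are affine in $\xi_k$, every rate of $g$ is $\lambda$ times the corresponding rate of $\widetilde g$. So $g$ is $d$-wise fair and has the same ratio. ∎

### C.10 Proof of Proposition 1

(i) Let $g=g_f$. Applying the definition of $\kappa$ one coordinate at a time gives $\|\mathbb E[g\mid W_U]-\mathbb Eg\|_\infty\le\kappa^{|U|}\delta$ for $|U|\le d$. For $1\le|U|\le d$, the Hoeffding component
$$g^U=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,\mathbb E[g\mid W_{U'}]$$
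is therefore bounded by $(1+\kappa)^{|U|}\delta$. The sum $g^{\mathrm{low}}$ of these components is bounded by $\delta'=(2+\kappa)^K\delta$. The function $(g-g^{\mathrm{low}}+\delta')/(1+2\delta')$ is a $d$-wise fair profile. Hence
$$|s(f)-s_a(f)|\le(1+2\delta')\,\mathrm{MD}_d^*(a)+\delta'\le\mathrm{MD}_d^*(a)+3\delta'.$$

(ii) Code the bits as $\pm1$, and take $g=\mathbf 1[\sum_kW_k\ge(1-\varepsilon/2)\rho K]$. The sum has mean at most $(1-\varepsilon)\rho K$ in each group of order at most $(1-\varepsilon)K$. It has mean $\rho K$ in the group $(1,\dots,1)$. Hoeffding's inequality gives both bounds. ∎

## D Limitations and Future Directions

The proxy model excludes inputs that reveal an interaction of several features directly. Some such restriction is needed: if $X$ is the parity of $K$ fair bits, no order below $K$ gives any protection. By Proposition 1, our results reduce the number of constraints but do not make auditing from a small sample possible.

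We do not know the MR threshold for general proxies of non-binary features. We also do not know whether the logarithm in the window of Theorem 3 can be removed.

## References

- Ahlfors, L. V. (1973). *Conformal Invariants*. McGraw-Hill.
- Benjamini, I., Gurel-Gurevich, O., and Peled, R. (2012). On K-wise independent distributions and Boolean functions. arXiv:1201.3261.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
- Bohman, H. (1960). Approximate Fourier analysis of distribution functions. *Ark. Mat.* 4.
- Eskenazis, A., and Ivanisvili, P. (2019). Polynomial inequalities on the Hamming cube. arXiv:1902.02406.
- Gopalan, P., and Yehudayoff, A. (2014). Inequalities and tail bounds for elementary symmetric polynomials with applications. arXiv:1402.3543.
- Kearns, M., Neel, S., Roth, A., and Wu, Z. S. (2018). Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. *ICML*.
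- Lempert, L. (1981). La métrique de Kobayashi et la représentation des domaines sur la boule. *Bull. Soc. Math. France* 109.
- Mendel, M., and Naor, A. (2014). Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119.
- Molina, M., and Loiseau, P. (2022). Bounding and approximating intersectional fairness through marginal fairness. *NeurIPS*. arXiv:2206.05828.
- Selberg, A. (1991). Lectures on sieves. In *Collected Papers*, Vol. II. Springer.
- Tietäväinen, A. (1990). An upper bound on the covering radius as a function of the dual distance. *IEEE Trans. Inform. Theory* 36.
- Yang, F., Cisse, M., and Koyejo, S. (2020). Fairness with overlapping groups. arXiv:2006.13485.
- Yang, Y., Huang, Y., and Chang, X. (2025). Bayes-optimal fair classification with multiple sensitive features. arXiv:2505.00631.
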